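\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Property}[section]
\newtheorem{df}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bHI}{\mathbf{H}_{\mathrm I}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\rC}{\mathrm{C}}

\begin{document}

\title{Asymptotically Exact Sum Capacity of Large Base Station Clusters with Cochannel Interference: Rayleigh Fading Uplinks at Unit Load, or Overloaded with Many Antennas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The throughput of cooperating base station clusters is usually calculated with Gaussian inputs and with cochannel interference treated as noise. This gives an achievable rate and leaves open what other codes could gain. This paper determines the Shannon sum capacity per antenna, over all codes and decoders, up to an additive error that vanishes as the cluster size $K$ grows, uniformly in the transmit power $P$. The setting is the uplink of an unbounded regular $d$-dimensional array with cubic clusters, path loss exponent $\alpha>d$, and temporally independent Rayleigh fading known only to the receivers. There is either one user per receive antenna, with any fixed number of antennas per cell, or a fixed ratio $\beta>1$ of users to antennas, with a growing number of antennas per cell. In both cases the capacity equals that of an isolated cluster minus a penalty $\Phi(P/K^{\alpha/d-1})$, up to $o(1)$. The penalty is the value of an explicit convex program built from the free probability expression for the interference. Gaussian codebooks with position-dependent power control attain the capacity asymptotically while treating interference as noise. In particular, the interference-limited ceiling is $(\alpha/d-1)\log K$ plus an identified constant plus $o(1)$.
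\end{abstract}

\begin{IEEEkeywords}
Information theory, Sum capacity, Cochannel interference, Base station cooperation, Random matrices, Power control.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{J}{oint} decoding removes interference among the Base Stations (BSs) that take part in it. In a large network only a cluster of BSs can do so, and the User Terminals (UTs) of all other clusters remain as cochannel interference. The basic design question is how much capacity a cluster of a given size provides at a given power.

Chatzinotas and Ottersten \cite{CO} studied this question with free probability. Like most of the random matrix literature, they assumed that inputs are Gaussian and that interference is treated as noise. These assumptions matter. The interference consists of codewords received through known channels, and it may lie arbitrarily far above the noise. It could be partly decoded, or designed to occupy few signal levels. Random matrix calculations alone therefore do not determine the capacity.

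This paper removes both assumptions for large cubic clusters in a regular array with power-law path loss and temporally independent Rayleigh fading known only to the receivers. Two regimes are covered: one UT per BS antenna with a fixed number of antennas per BS, and more than one UT per antenna with a growing number of antennas per BS. The contributions are:
\begin{enumerate}
\item A formula for the sum capacity per antenna in these regimes, with an error that tends to zero with the cluster size, uniformly over all transmit powers (Theorem \ref{thm:main}). It shows that the free probability rate, computed with the true variance profile and optimized over power control, is asymptotically the Shannon capacity.
\item The interference-limited ceiling in the same regimes, including its constant term (Corollary \ref{cor:ceiling}).
\item Two converse tools that hold for codes of any block length. One compares the entropies produced by different variance profiles (Theorem \ref{thm:compare}). The other reduces arbitrary power to a bounded dynamic range at a vanishing cost in rate (Theorem \ref{thm:reduce}).
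\end{enumerate}

Section \ref{sec:model} describes the model and earlier work. Section \ref{sec:analysis} states and proves the capacity formula, with the longer auxiliary proofs placed in the appendices. Section \ref{sec:scaling} discusses scaling with the cluster size, and Section \ref{sec:conclusion} concludes.

\subsection{Notation}
Logarithms are natural. The symbols $H(\cdot)$, $h(\cdot)$ and $I(\cdot\,;\cdot)$ denote entropy, differential entropy and mutual information. They are always conditioned on all fading coefficients and auxiliary random matrices. A random matrix applied to a sequence of vectors is drawn independently at each time. The conjugate transpose is $(\cdot)^H$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The letters $Z,Z',Z''$ denote independent arrays of independent $\mathcal{CN}(0,1)$ variables. Constants in $O(\cdot)$ depend only on $d$, $\beta$, the path loss law and any indicated subscripts.

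\section{Channel Model \& Related Work}
\label{sec:model}

\subsection{Clustered Uplink Model}
The cells are the points of $\mathbb Z^d$. Each contains a BS with $m$ antennas and $\beta m$ single-antenna UTs, where $\beta\ge1$. The fading coefficient between an antenna and a UT whose cells differ by $z$ is $\mathcal{CN}(0,g(z)/m)$. Coefficients are independent across links and channel uses. The path gain $g$ is positive and even, and
\begin{equation}
|z|^\alpha g(z)\to1\quad\text{as }|z|\to\infty,\qquad \alpha>d,
\end{equation}
for some norm $|\cdot|$ on $\mathbb R^d$. Write $\bar g=\sum_z g(z)$.

Let $\Omega=[0,1)^d$. Cluster $c\in\mathbb Z^d$ consists of the $K=L^d$ cells in $L(c+\Omega)$. The \emph{position} of a node is its cell divided by $L$. A \emph{network} is a rectangular box $\mathcal C$ of clusters, whose side lengths are counted in clusters. The following abbreviations are used:
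\[
N=mK,\qquad S=L^{\alpha-d}=K^{\alpha/d-1},\qquad A=P/S .
\]
Each UT sends an independent message with average power $P$, without feedback or knowledge of the fading. Each cluster decodes its own UTs from its own $N$ antennas and knows all fading coefficients. The noise has unit variance. With inputs divided by $\sqrt S$, so that their power constraint is $A$, cluster $c$ receives
\begin{equation}
Y_c=\sqrt S\,\bH X_c+W_c,\qquad W_c=\sqrt S\,\bHI X_{\mathrm I}+Z .
\label{eq:model}
\end{equation}
Here $X_c$ contains the inputs of the cluster and $X_{\mathrm I}$ those of all other clusters. The input of UT $k$ at time $t\le n$ is $X_{kt}$.

\begin{df}
The capacity $\rC(P)$ is the upper limit, as all sides of the network grow, of the largest reliably achievable sum rate divided by the number of BS antennas. The capacity per antenna of an isolated cluster is
$\rC_0(P)=\frac1N\E\log\det(\bI+P\bH\bH^H)$.
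\end{df}

Gaussian codebooks with diagonal power matrices $\mathbf P,\mathbf P_{\mathrm I}$ and interference treated as noise achieve
\begin{equation}
\mathrm R=\frac1N\E\log\det\left(\bI+S\bH\mathbf P\bH^H\left(\bI+S\bHI\mathbf P_{\mathrm I}\bHI^H\right)^{-1}\right).
\label{eq:tin}
\end{equation}
For equal powers this is the expression analyzed in \cite{CO}. Limits are taken in one of two regimes:
\begin{itemize}
\item[(R1)] $\beta=1$, $m$ is fixed and $L\to\infty$.
\item[(R2)] $\beta>1$ is fixed and $L,m\to\infty$ at arbitrary relative speeds.
\end{itemize}

Let $v_{ik}$ be the variance of the link from UT $k$ to antenna $i$ in \eqref{eq:model}, including the factor $S$. Then $Nv_{ik}=L^\alpha g(z)$, which tends to $|x-y|^{-\alpha}$ for distinct positions $x,y$. If antenna $i$ is $r$ cells away from the outside of its cluster $c$, then
\begin{equation}
\sum_{k\notin c}v_{ik}=O\big((L/r)^{\alpha-d}\big).
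\label{eq:edge}
\end{equation}
Let $\iota_L$ be the total path gain from a cell to all cells outside its cluster, averaged over the cluster. It follows that $\iota_L=O(L^{-s_0})$ with $s_0=\min(1,\alpha-d)/2$.

\subsection{Related Work}

\subsubsection{Gaussian Inputs}
Full BS cooperation was analyzed in \cite{Wyner,SS}. Rates of the form \eqref{eq:tin} were evaluated for large arrays in \cite{LT,MSS,CO}, and general variance profiles are covered by the deterministic equivalents of \cite{TV,HLN}. The achievability proof below rests on the latter. For interfering clusters, these works give no converse.

\subsubsection{Saturation}
Lozano, Heath and Andrews \cite{LHA} showed that spectral efficiency saturates for pilot-based schemes with Gaussian out-of-cluster interference, and for noncoherent reception of full-rank inputs with a fixed distribution. Villacr\'es and Koch \cite{VK} pointed out that other codebooks might escape these arguments. They proved boundedness for noncoherent, noncooperating nodes with identically distributed inputs; see also \cite{VKV}. These bounds use the receiver's ignorance of the fading, which is absent here.

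\subsubsection{Treating Interference as Noise}
Building on \cite{ETW}, the papers \cite{SKC,MK,AV} proved that this strategy attains the sum capacity of Gaussian interference channels whose interference is weak enough relative to the noise. Constant-gap conditions appear in \cite{Geng}. For fixed channel gains, the conditions of these papers fail as $P\to\infty$. Step 4 of Theorem \ref{thm:converse} shares their idea of cancelling a transmitter's entropy at its own receiver against the entropy it creates elsewhere. For channels unknown to the transmitters, \cite{ZG,DJ} determine degrees of freedom, and \cite{ZG} exploits isotropy as Step 1 does.

\subsubsection{Origin of the Tools}
Theorem \ref{thm:compare} combines three known ideas: interpolation one observation at a time \cite{BGT}, decorrelation by revealing a few variables \cite{Montanari,RT}, and the near-Gaussianity of random projections \cite{Sudakov}. The last was applied to mutual information increments by Reeves and Pfister \cite{RP}. Theorem \ref{thm:reduce} uses wringing \cite{Ahlswede} and the energy method for projections \cite{Kaufman}.

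\section{Capacity Analysis}
\label{sec:analysis}

Let $u$ be a positive function on $\Omega$ and $q$ a positive $\mathbb Z^d$-periodic function, both measurable with bounded logarithms. Define $\tau(x,y)=|x-y|^{-\alpha}$, $Tu(y)=\int_\Omega\tau(x,y)u(x)\,dx$, and
\begin{align}
J(q,u)&=\int_\Omega(u-1-\log u)\,dx+\beta\int_{\mathbb R^d\setminus\Omega}\log\big(1+q\,Tu\big)\,dy,\label{eq:J}\\
\Phi(A)&=\inf_{q\le A,\;u}\left\{\int_\Omega\log\frac{A}{q}\,dy+J(q,u)\right\}.\label{eq:Phi}
\end{align}
The program is convex in $(\log q,\log u)$. The function $q$ is a power profile. The first term of \eqref{eq:Phi} is the cost of backing off from full power, and the second is the cost of interference.

\begin{thm}
\label{thm:main}
For the model of Section \ref{sec:model}, in either regime (R1) or (R2),
\begin{equation}
\sup_{P>0}\left|\,\rC(P)-\rC_0(P)+\Phi\!\left(\frac{P}{K^{\alpha/d-1}}\right)\right|\longrightarrow0 .
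\end{equation}
The rate \eqref{eq:tin}, with powers that depend only on the position within the cluster, attains $\rC(P)$ up to $o(1)$, uniformly in $P$.
\end{thm}

\subsection{Random Matrix and Variational Preliminaries}

\begin{pro}[{\cite{TV}, \cite[Theorem 4.1]{HLN}}]
\label{pro:de}
Let the rows of $\bG$ be spread evenly over $\Omega$ with density $N$, and its columns over a bounded set with density $\beta N$. Let its entries be independent $\mathcal{CN}(0,f(x,y)/N)$ for a fixed step function $f\ge0$. Then
\[
\frac1N\E\log\det(\bI+\bG\bG^H)\to\int(u-1-\log u)\,dx+\beta\int\log\Big(1+\int fu\,dx\Big)dy,
\]
where $u$ is the unique positive solution of
\[
\frac1{u(x)}=1+\beta\int\frac{f(x,y)}{1+\int f(x',y)u(x')\,dx'}\,dy .
\]
\end{pro}

\begin{pro}
\label{pro:mono}
For independent centered circular Gaussian entries and $\epsilon\ge0$, the quantity $\E\log\det(\epsilon\bI+\bG\bG^H)$ is nondecreasing in each variance. Indeed, by the Cauchy--Binet formula the determinant is a sum of squared moduli of polynomials, so its logarithm is subharmonic in each entry.
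\end{pro}

Let $\phi(b)=\int_0^b\log(\beta-s)\,ds$. Let $f_{\mathrm{MP}}$ be the Mar\v cenko--Pastur density, that is, the limiting spectral density of $\bG\bG^H$ for an $N\times\beta N$ matrix with independent $\mathcal{CN}(0,1/N)$ entries.

\begin{lem}
\label{lem:iso}
Let $F_L(\epsilon)=\frac1N\E\log\det(\epsilon\bI+\bH\bH^H)$. In either regime, $F_L(\epsilon)$ has a finite limit $F(\epsilon)$ for every $\epsilon\ge0$, and $F(\epsilon)\to\lambda:=F(0)$ as $\epsilon\to0$. In (R2),
\[
F(\epsilon)=\int\log(\epsilon+\bar gx)f_{\mathrm{MP}}(x)\,dx,\qquad\lambda=\log\bar g+\phi(1).
\]
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:iso}.
\end{IEEEproof}

The program \eqref{eq:Phi} is discretized as follows. For $j\ge1$, a \emph{tile} is a dyadic cube of side $2^{-j}$ and volume $\omega=2^{-jd}$. On a product of a tile of $\Omega$ and a tile of $[-j,j+1)^d\setminus\Omega$, let $\tau_j$ be $1-2^{-j}$ times the infimum of $\tau$. Set $\tau_j=0$ elsewhere. Then $\tau_j\le\tau$ and $\tau_j\to\tau$ pointwise. For fixed $j$ and large $L$, the interfering links of cluster $0$ satisfy
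\begin{equation}
Nv_{ik}\ge\tau_j(x,y),
\label{eq:minorant}
\end{equation}
where $x,y$ are the positions of $i,k$. Define $T_j,J_j,\Phi_j$ by using $\tau_j$ in place of $\tau$ and taking $q,u$ constant on tiles. The proofs are written for $L$ divisible by $2^j$. Otherwise the tile populations change by factors $1+o(1)$, which affects only the $o(1)$ terms.

\begin{lem}
\label{lem:var}
Put $\Gamma(A)=\log A-\Phi(A)$.
\begin{enumerate}
\item $\Phi$ and $\Gamma$ are nondecreasing and continuous, $\Phi(0+)=0$, $0\le\Phi(A)\le|\log A|+O(1)$, and $\kappa=\lim_{A\to\infty}\Gamma(A)$ is finite.
\item $\Phi-\varepsilon_j\le\Phi_j\le\Phi$, where $\varepsilon_j\to0$ does not depend on $A$.
\item $\Phi_j(A)$ has a minimizer $(q,u)$. Put
\[
w(x,y)=\frac{\beta u(x)\tau_j(x,y)q(y)}{1+q(y)T_ju(y)},\qquad b(y)=\int_\Omega w\,dx,\qquad \bar b(y)=\sum_{z\ne0}b(y+z)\quad(y\in\Omega).
\]
Then $\int w\,dy=1-u(x)$, $b<1$ and $\bar b\le1$, with $\bar b=1$ wherever $q<A$. Moreover,
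\begin{equation}
\iint w\log\frac{\tau_j}{w}+\int\phi(b)-\int u\log u=J_j(q,u)-\int b\log q .
\label{eq:dual}
\end{equation}
\end{enumerate}
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:var}.
\end{IEEEproof}

\subsection{Capacity Results}
The proof of Theorem \ref{thm:main} has four stages:
\begin{enumerate}
\item Evaluation of \eqref{eq:tin} under power control (Theorem \ref{thm:ach})
\item Reduction of any code to inputs of bounded dynamic range (Theorem \ref{thm:reduce})
\item Comparison of variance profiles for such inputs (Theorem \ref{thm:compare})
\item A converse that uses the weights $w$ to assign the interference entropy to tiles (Theorem \ref{thm:converse})
\end{enumerate}

\begin{thm}
\label{thm:ach}
In either regime and for fixed $A$, the rate \eqref{eq:tin} with a suitable periodic power profile is at least $\log S+\lambda+\Gamma(A)-o(1)$ in every cluster of every network.
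\end{thm}
\begin{IEEEproof}
Let $(q,u)$ minimize $\Phi_j(A)$, and give power $q(y)$ to the UTs at position $y$. Then
\[
N\mathrm R\ge\E\log\det(S\bH\mathbf P\bH^H)-\E\log\det(\bI+S\bHI\mathbf P_{\mathrm I}\bHI^H).
\]
In the first term, delete the links between different tiles. By Property \ref{pro:mono} and Lemma \ref{lem:iso}, that term is at least $N(\log S+\int_\Omega\log q+\lambda-o(1))$.

The second term only grows if the network is enlarged, so assume that it contains all clusters within range $j$. By \eqref{eq:minorant}, $\sqrt S\bHI$ is a sum $\bG+\bG'$ of independent Gaussian matrices, where $\bG$ has variances $\tau_j/N$. Jensen's inequality over $\bG'$ bounds the second term by
\[
\E\log\det(\bI+\bG\mathbf P_{\mathrm I}\bG^H)+\log\det\big(\bI+\E[\bG'\mathbf P_{\mathrm I}\bG'^H]\big).
\]
The relation $\int w\,dy=1-u$ is the fixed point equation of Property \ref{pro:de} for $f=\tau_jq$. Hence the first summand is $N(J_j(q,u)+o(1))$. The matrix in the second summand is diagonal. By \eqref{eq:edge} and dominated convergence, that summand divided by $N$ is asymptotically at most
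\[
\int_\Omega\log\Big(1+\beta A\int_{\mathbb R^d\setminus\Omega}(\tau-\tau_j)\,dy\Big)dx,
\]
which tends to zero as $j\to\infty$. Finally, $\int_\Omega\log q-J_j(q,u)=\log A-\Phi_j(A)\ge\Gamma(A)$.
\end{IEEEproof}

The inputs of a code are independent across UTs and finitely supported. By Fano's inequality, its rate per antenna is asymptotically at most
\[
\mathcal J=\frac1{nN|\mathcal C|}\sum_{c\in\mathcal C}I(X_c;Y_c).
\]
Two operations on $\mathcal J$ will be used.
\begin{itemize}
\item \emph{Cutting.} A network with sides at least $M$ can be cut into boxes with sides in $[M,2M]$. Deleting the links between boxes does not decrease $\mathcal J$, because it amounts to revealing independent inputs.
\item \emph{Revealing.} Let $U=(U_k)$, where $U_k$ is a function of the codeword of UT $k$. The inputs remain independent given $U$. Conditioning on $U$ lowers $\sum_cI(X_c;Y_c)$ by at most $\sum_cI(X_c;U)\le H(U)$.
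\end{itemize}

The first use of revealing is \emph{clipping}. For large $B$, let $U_{kt}$ be the Gaussian integer nearest to $X_{kt}$ if $|X_{kt}|^2>B$, and zero otherwise. For a uniformly random pair $(k,t)$, this variable is nonzero with probability at most $A/B$ and has second moment at most $4A$. So its entropy tends to zero as $B\to\infty$ with $A$ fixed. By subadditivity and concavity, this entropy bounds $H(U)$ per input symbol. The receivers can subtract the contribution of $U$, and $|X_{kt}-U_{kt}|^2\le\min(|X_{kt}|^2,B)$. A peak constraint $B$ therefore costs an amount that vanishes as $B\to\infty$, uniformly in $n$, $L$, $m$ and the network.

Clipping is not uniform in $A$, and the next theorem supplies that uniformity. Let $\mathcal I_M$ be the supremum of $\mathcal J$ over all networks with sides at least $M$, all $n$, and all independent finitely supported inputs with $|X_{kt}|^2\le M^{2\alpha}$.

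\begin{thm}
\label{thm:reduce}
There is an $M_*$, independent of $L$ and $m$, such that $\mathcal I_{2M}\le\mathcal I_M+M^{-d/5}$ for all $M\ge M_*$. Consequently,
\begin{equation}
\sup_{P>0}\rC(P)\le\mathcal I_M+O(M^{-d/5}).
\label{eq:reduce}
\end{equation}
\end{thm}
\begin{IEEEproof}
The first claim is proved in Appendix \ref{app:reduce}. Clipping gives $\rC(P)\le\liminf_{s\to\infty}\mathcal I_{2^sM}$ for every $P$. Summing the geometric series gives \eqref{eq:reduce}.
\end{IEEEproof}

\begin{df}
A \emph{row of type} $v=(v_k)$, where $v_k\ge0$, is the sequence of observations $\sum_k\sqrt{v_k}\,\gamma_{kt}X_{kt}+Z_t$, $t\le n$, with independent $\mathcal{CN}(0,1)$ fading coefficients $\gamma_{kt}$. Different rows have independent fading and noise. For a family $\mathcal R$ of rows, $I(\mathcal R)$ is the mutual information between $X$ and all its observations.
\end{df}

\begin{thm}
\label{thm:compare}
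Fix $B$ and $D$, and let $N\to\infty$. Consider at most $DN$ UTs with finitely supported inputs satisfying $|X_{kt}|^2\le B$. Let $\mathcal R$ have at most $N$ rows, of types $v^i$ with $\max_kv^i_k\le D/N$. Let $\tilde v^i$ be random types with values in a common set of $o(N)$ types, each of total variance at most $D$. Suppose that
\begin{equation}
\E\log(1+\tilde v^i\cdot\mathbf e)\le\log(1+v^i\cdot\mathbf e)+\Delta_i
\label{eq:hyp}
\end{equation}
for every vector $\mathbf e$ with entries in $[0,B]$. Let $\tilde{\mathcal R}$ contain each type as many times as its expected number of occurrences among the $\tilde v^i$, rounded down. Then
\[
I(\tilde{\mathcal R})\le I(\mathcal R)+n\sum_i\Delta_i+n\,o(N),
\]
uniformly in $n$ and in the law of the inputs.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:compare}.
\end{IEEEproof}

\begin{thm}
\label{thm:converse}
Fix $A,B,M,j$ and $\sigma\in(0,1)$, and consider a network with sides in $[M,2M]$. Let the inputs be finitely supported and independent given a finite variable $U$, with $(X,U)$ independent of the channel. Suppose that each UT has mean power at most $A$ and peak power at most $B$. Then in either regime, with $\mathcal J$ conditioned on $U$,
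\begin{equation}
\mathcal J\le\log S+F(\sigma)+\Gamma(A)+\varepsilon_j+\frac{\sigma^2}{A}+O_j\!\left(\sigma+\frac{1+|\log A|+|\log\sigma|}{M}\right)+o(1),
\label{eq:converse}
\end{equation}
uniformly in $n$ and in the inputs.
\end{thm}
\begin{IEEEproof}
All entropies are conditioned on $U$. Write $\bar h(\cdot)=h(\cdot)/(nN)-\log\pi e$, so that $\mathcal J$ is the average of $\bar h(Y_c)-\bar h(W_c)$. For independent $\xi_1,\xi_2,\xi_3$ with $\xi_2$ nondegenerate Gaussian, data processing gives
\begin{equation}
0\le h(\xi_1+\xi_2+\xi_3)-h(\xi_1+\xi_2)\le h(\xi_2+\xi_3)-h(\xi_2).
\label{eq:sub}
\end{equation}

\emph{Step 1: an effective power for each tile.} Put $\tilde X=X+\sigma Z''$. A tile $a$ has $N_a=\omega N$ antennas and $\beta N_a$ UTs. Let $\boldsymbol\Theta$ consist of $N_a$ rows of a Haar unitary matrix of size $\beta N_a$, and define $p_a$ by
\[
h(\boldsymbol\Theta\tilde X_a)=nN_a\log(\pi e\,p_a).
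\]
Then $\sigma^2\le p_a\le A+\sigma^2$. Regard $p$ as a step function of position.

The rows of $\boldsymbol\Theta$ are exchangeable. By Han's inequality \cite[Section 17.6]{CT}, any $r\le N_a$ of them give entropy at least $nr\log(\pi e\,p_a)$. If $\bG$ is an $r\times\beta N_a$ matrix with i.i.d.\ circular Gaussian entries, its polar decomposition therefore yields
\begin{equation}
h(\bG\tilde X_a)\ge nr\log(\pi e\,p_a)+n\E\log\det\bG\bG^H,
\label{eq:han}
\end{equation}
with equality for $r=N_a$.

\emph{Step 2: the received entropy.} The claim is that
\begin{equation}
\bar h(Y_c)\le\log S+F(\sigma)+\int_\Omega\log p(c+y)\,dy+o(1).
\label{eq:local}
\end{equation}
The power per antenna of $W_c/\sqrt S$ is at most $1/S+\beta A\iota_L=o(1)$. Adding $\sigma^{3/2}Z'$ to $Y_c/\sqrt S$ and using \eqref{eq:sub} gives
\[
\bar h(Y_c)\le\log S+\bar h(\bH X_c+\sigma^{3/2}Z')+o(1).
\]
For a random matrix $\bG$ of full row rank, \eqref{eq:sub} also gives
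\begin{equation}
h(\bG X+\sigma^{3/2}Z')\le h(\bG\tilde X)+n\E\log\frac{\det(\sigma\bI+\bG\bG^H)}{\det\bG\bG^H}.
\label{eq:smooth}
\end{equation}
In (R1) the matrix $\bH$ is square, so $h(\bH\tilde X_c)=\sum_ah(\tilde X_a)+n\E\log\det\bH\bH^H$. Since $\boldsymbol\Theta$ is then unitary, \eqref{eq:smooth} with $\bG=\bH$ proves \eqref{eq:local}.

In (R2), apply Theorem \ref{thm:compare}. For each tile $a$ of the cluster, let $\mathcal R$ contain $N_a$ rows with variance $\bar g/(\sigma^3N_a)$ on the UTs of $a$ and zero elsewhere. For such a row, let $\tilde v^i$ be the type of a row of $\sigma^{-3/2}\bH$ belonging to a uniformly random cell of $a$. Then $\E\tilde v^i_k\le v^i_k$ for $k\in a$, and $\sum_{k\notin a}\E\tilde v^i_k=o(1)$. Jensen's inequality gives \eqref{eq:hyp} with $\Delta_i=o(1)$. There are $K=N/m=o(N)$ types, and $\tilde{\mathcal R}$ consists exactly of the rows of $\sigma^{-3/2}\bH$. Hence
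\[
h(\bH X_c+\sigma^{3/2}Z')\le\sum_ah(\bG_aX_a+\sigma^{3/2}Z')+n\,o(N),
\]
where $\bG_a$ is $N_a\times\beta N_a$ with i.i.d.\ entries of variance $\bar g/N_a$. Now \eqref{eq:smooth}, the equality case of \eqref{eq:han} and the Mar\v cenko--Pastur law prove \eqref{eq:local}.

\emph{Step 3: the interference entropy.} Take $q,u,w,b$ from Lemma \ref{lem:var}. Call $c$ \emph{interior} if the network contains $c+[-j,j+1)^d$. The claim is that for interior $c$,
\begin{equation}
\bar h(W_c)\ge J_j(q,u)+\int b(y)\log\frac{p(c+y)}{q(y)}\,dy-O_j(\sigma)-o(1).
\label{eq:int}
\end{equation}
Translate so that $c=0$, and let $\mathcal R$ be the rows of $W_c$. For an antenna at position $x$, choose $\tilde v^i$ as follows. With probability $u(x)$ it is zero. With probability $\omega w(x,a)$ it has variance $\tau_j(x,a)/(\sigma w(x,a)N_a)$ on the UTs of tile $a$ and zero elsewhere. These probabilities sum to one.

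Let $\bar e(y)$ be the average of $\mathbf e$ over the tile containing $y$. By \eqref{eq:minorant},
\[
1+\sigma+v^i\cdot\mathbf e\ \ge\ u\cdot\frac1u+\int w\,\sigma\Big(1+\frac{\beta\tau_j\bar e}{\sigma w}\Big)dy .
\]
Concavity of the logarithm gives \eqref{eq:hyp} with
\[
\Delta_i=\sigma+u(x)\log u(x)-(1-u(x))\log\sigma .
\]
The condition $Nv_{ik}\le D$ holds, with $D$ depending on $\delta$, for antennas at least $\delta L$ cells from the cluster boundary. Discarding the others can only lower $I(\mathcal R)$. It changes $I(\tilde{\mathcal R})$ and $n\sum\Delta_i$ by at most a fixed multiple of $\delta nN$, since every new row carries bounded information per symbol. Applying Theorem \ref{thm:compare} and then letting $\delta\to0$ gives
\begin{equation}
\bar h(W_c)=\frac{I(\mathcal R)}{nN}\ge\frac{I(\tilde{\mathcal R})}{nN}-\sigma-\int u\log u+\log\sigma\int(1-u)-o(1).
\label{eq:afterswap}
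\end{equation}

Each nonzero row of $\tilde{\mathcal R}$ sees a single tile, and the tiles are independent. Thus $I(\tilde{\mathcal R})=\sum_aI(X_a;\bD\bG X_a+Z)$. For tile $a$, the matrix $\bG$ has $r=(b(a)+o(1))N_a\le N_a$ rows and entries of variance $1/N_a$. The diagonal matrix $\bD^2$ has entries $\tau_j/(\sigma w)$. By \eqref{eq:sub},
\[
h(\bD\bG X_a+Z)\ge h(\bD\bG\tilde X_a)-n\sigma^2\E\|\bD\bG\|^2=h(\bD\bG\tilde X_a)-nN_aO_j(\sigma).
\]
Gram--Schmidt orthogonalization of the rows gives $\E\log\det\bG\bG^H=N_a(\phi(b(a))+o(1))$. Using \eqref{eq:han} and summing over tiles,
\[
\frac{I(\tilde{\mathcal R})}{nN}\ge\iint w\log\frac{\tau_j}{\sigma w}+\int\phi(b)+\int b\log p-O_j(\sigma)-o(1).
\]
Insert this in \eqref{eq:afterswap}. The terms in $\log\sigma$ cancel because $\iint w=\int(1-u)$, and \eqref{eq:dual} gives \eqref{eq:int}.

\emph{Step 4: cancellation.} Put $\psi=\log(p/q)$. Use \eqref{eq:local} for every cluster, \eqref{eq:int} for interior clusters, and $\bar h(W_c)\ge0$ for the rest. In the sum over clusters, $\psi(c+y)$ has coefficient $1-\bar b(y)$, unless $c$ is within $2j$ clusters of the network boundary. In that case the coefficient lies in $[0,1]$.

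These exceptional clusters form a fraction $O_j(1/M)$. Since $\int_\Omega\log(A/q)+J_j(q,u)\le\Phi(A)$ with both terms nonnegative, $J_j(q,u)$ and $\int_\Omega|\psi(c+y)|\,dy$ are $O(1+|\log A|+|\log\sigma|)$. Up to the $O_j$ and $o(1)$ terms in \eqref{eq:converse}, $\mathcal J$ is therefore at most
\[
\log S+F(\sigma)+\int_\Omega\log q-J_j(q,u)+\frac1{|\mathcal C|}\sum_c\int_\Omega(1-\bar b(y))\,\psi(c+y)\,dy .
\]
The factor $1-\bar b$ lies in $[0,1]$ and vanishes unless $q=A$, in which case $\psi\le\sigma^2/A$. Also $\int_\Omega\log q-J_j(q,u)\le\Gamma(A)+\varepsilon_j$. This proves \eqref{eq:converse}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
For fixed $A$, clip at level $B$, cut into boxes, and apply Theorem \ref{thm:converse}. After the limit in the regime, let $B,M\to\infty$, then $\sigma\to0$, then $j\to\infty$. Together with Theorem \ref{thm:ach}, this gives
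\begin{equation}
\rC(AS)-\log S\to\lambda+\Gamma(A).
\label{eq:fixedA}
\end{equation}
Next, bound $\mathcal I_M$ by cutting and Theorem \ref{thm:converse} with $A=B=M^{2\alpha}$. Since $(\log M)/M\to0$, inequality \eqref{eq:reduce} and the same order of limits give
\begin{equation}
\limsup\Big(\sup_P\rC(P)-\log S\Big)\le\lambda+\kappa .
\label{eq:allP}
\end{equation}

To obtain uniformity, it suffices to consider sequences of powers for which $P/S$ tends to a limit $A_\infty\in[0,\infty]$. If $A_\infty>0$, then $P\to\infty$, and Lemma \ref{lem:iso} gives
\[
\rC_0(P)-\Phi(P/S)=\log S+\lambda+\Gamma(A_\infty)+o(1),
\]
where $\Gamma(\infty)=\kappa$. The same expansion holds for $\rC(P)$, by \eqref{eq:fixedA}, \eqref{eq:allP}, monotonicity in $P$ and continuity of $\Gamma$.

If $A_\infty=0$, then $\Phi(P/S)\to0$. Revealing the interference gives $\rC\le\rC_0$. At full power, \eqref{eq:tin} and Jensen's inequality give
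\[
\rC(P)\ge\rC_0(P)-\frac1N\sum_{i\in c}\log\Big(1+\frac PS\sum_{k\notin c}v_{ik}\Big)=\rC_0(P)-o(1),
\]
where the last step uses \eqref{eq:edge}. In every case the lower bound was attained by \eqref{eq:tin}.
\end{IEEEproof}

\section{Capacity Scaling Results}
\label{sec:scaling}

\subsection{The Interference-Limited Ceiling}
\begin{cor}
\label{cor:ceiling}
In either regime (R1) or (R2),
\begin{equation}
\lim_{P\to\infty}\rC(P)=\Big(\frac\alpha d-1\Big)\log K+\lambda+\kappa+o(1).
\end{equation}
In (R2), $\lambda=\log\bar g+\beta\log\beta-(\beta-1)\log(\beta-1)-1$.
\end{cor}
\begin{IEEEproof}
Combine \eqref{eq:fixedA}, \eqref{eq:allP} and Lemma \ref{lem:iso}.
\end{IEEEproof}

The two constants separate two length scales. The constant $\lambda$ is the high-power offset of a fully cooperating array, and it depends on the path gains between nearby cells. The constant $\kappa$ depends only on $d$, $\alpha$, $\beta$ and the norm. Theorem \ref{thm:main} also shows that clustering costs asymptotically nothing when $P=o(K^{\alpha/d-1})$.

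\subsection{Comparison with the Row-Regular Formula}
The formula of \cite{CO} assumes a row-regular interference profile and depends on it only through its size and Frobenius norm. In an unbounded network it reduces to white interference of power $\beta P\iota_L$, so its ceiling is $-\log\iota_L+O(1)$. For $\alpha>d+1$, $\iota_L$ has order $1/L$, and this ceiling is $\frac1d\log K+O(1)$.

The profile of a large cluster is far from row-regular, because interference is concentrated near the boundary. For a linear array with $\alpha=3.5$, the exponent used in \cite{CO}, the row-regular formula gives asymptotically one extra bit per antenna for each doubling of the cluster. Corollary \ref{cor:ceiling} gives $2.5$ bits and shows that no code gives more.

\section{Conclusion}
\label{sec:conclusion}
The uplink sum capacity per antenna of large cubic clusters has been determined up to $o(1)$, uniformly in power, for a regular array with power-law path loss and temporally independent Rayleigh fading known only to the receivers. In regimes (R1) and (R2), rate splitting, interference decoding, structured codes and time sharing give no asymptotic gain over Gaussian codebooks with static power control. The constant term remains undetermined for $\beta>1$ with a fixed number of antennas per BS, which includes the numerical example of \cite{CO}. The case $\beta<1$, fading with memory and the speed of convergence are not treated.

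\appendices

\section{Proof of Theorem \ref{thm:compare}}
\label{app:compare}

\begin{lem}
\label{lem:L2}
Let $f_1,f_2$ be random probability densities on $\mathbb C$ with $\E\int f_i^2\le D$ and $\E\int|\zeta|^6f_i(\zeta)\,d\zeta\le D$. Then
\[
\E|h(f_1)-h(f_2)|=O_D\Big(\big(\E\textstyle\int(f_1-f_2)^2\big)^{1/4}\Big).
\]
\end{lem}
\begin{IEEEproof}
Put $f=f_1+f_2$. The derivative of $s^2\log s^2$ is $O(s^{1/2}+s^3)$, so
\[
|f_1\log f_1-f_2\log f_2|=O\big(|f_1-f_2|^{1/2}(f^{1/4}+f^{3/2})\big).
\]
By H\"older's inequality with exponents $4$ and $4/3$, it suffices to bound $\E\int(f^{1/3}+f^2)$. The second part is bounded by assumption. For the first,
\[
\E\int f^{1/3}\le\Big(\E\int f\,(1+|\zeta|^2)^3\Big)^{1/3}\Big(\int(1+|\zeta|^2)^{-3/2}\Big)^{2/3}=O_D(1).
\]
\end{IEEEproof}

Let $\xi$ be a random vector, $\xi'$ an independent copy, and $\gamma$ an independent standard complex Gaussian vector. Let $f_s$ be the density of $\gamma^T\xi+\sqrt sZ$ given $\gamma$. Gaussian integration gives
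\begin{equation}
\E\int f_sf_{s'}=\frac1\pi\,\E\frac1{s+s'+\|\xi-\xi'\|^2}.
\label{eq:energy}
\end{equation}

\emph{Decorrelation.} Let $Q_{kt}$ be $X_{kt}$ rounded to a grid of mesh $1/N$, so that $H(Q_{kt})=O_B(\log N)$. For each $t$, draw $s_t$ uniformly from $\{0,\dots,\lceil\sqrt N\rceil-1\}$, draw $s_t$ independent uniform UTs, and reveal their $Q_{kt}$. Call this information $\Pi_t$. Adding all $\Pi_t$ to a family of observations changes its mutual information with $X$ by at most $n\,o(N)$.

Let $E$ be any observation such that $(X,E)$ is independent of the choices defining $\Pi_t$. For independent uniform UTs $k,l$,
\begin{equation}
\E\, I(Q_{kt};Q_{lt}\mid E,\Pi_t)=O_B(N^{-1/2}\log N).
\label{eq:pin}
\end{equation}
Indeed, for a fixed value of $s_t$, the left side is the decrease of the average conditional entropy of $Q_{lt}$ when one more UT is revealed. These decreases telescope.

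\emph{Replacement.} Start from $\mathcal R$ together with all $\Pi_t$. Replace the observations $(i,t)$ one at a time, each by an observation whose type is a fresh copy of $\tilde v^i$ known to the receiver. At a given step, condition on everything observed except $(i,t)$. Let $\mathbf e$ be the vector of conditional variances of the $X_{kt}$. By the Gaussian maximum entropy bound, the new observation adds information at most $\E\log(1+\tilde v^i\cdot\mathbf e)$.

For the old observation, let $\xi$ have entries $\sqrt{v^i_k}X_{kt}$, centered under the conditional law. It is bounded, and its conditional second moment is $s=v^i\cdot\mathbf e$. The conditional quantities $\mathrm{Var}\|\xi\|^2$ and $\E|\xi^H\xi'|^2$ are sums over $k,l$, with weights $v^i_kv^i_l\le D^2/N^2$, of covariances or squared covariances of bounded Lipschitz functions of $X_{kt}$ and $X_{lt}$. By Pinsker's inequality and \eqref{eq:pin}, both tend to zero in mean.

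Let $\varphi$ be the $\mathcal{CN}(0,1+s)$ density. As in \eqref{eq:energy},
\[
\E\int(f_1-\varphi)^2=\frac1\pi\E\left[\frac1{2+\|\xi-\xi'\|^2}-\frac2{2+s+\|\xi\|^2}+\frac1{2+2s}\right]\to0 .
\]
By Lemma \ref{lem:L2}, the old observation adds information $\E\log(1+v^i\cdot\mathbf e)+o(1)$, with an error bounded in terms of $N,B,D$ only. By \eqref{eq:hyp}, each replacement raises the mutual information by at most $\Delta_i+o(1)$.

\emph{Fixing the multiplicities.} Let $D'=o(N)$ be the number of types. At each time, the expected total deviation of their counts from the rounded means is at most $\sqrt{D'N}+D'=o(N)$. Adding or removing one observation changes the mutual information by at most $\log(1+DB)$. The final family can thus be changed into $\tilde{\mathcal R}$ at cost $n\,o(N)$, which proves the theorem.

\section{Proof of Theorem \ref{thm:reduce}}
\label{app:reduce}

The following lemma shows that additional noise is nearly undetectable in a random projection of a vector that is not concentrated on a few small balls.

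\begin{lem}
\label{lem:noise}
Let $\xi$ have a finitely supported law $\mu$, with $\|\xi\|\le R/2$ and $R\ge1$. Let $0<\rho\le R$ and $0<\eta\le1$. Call a point $x$ \emph{heavy} if the closed ball $\mathcal B(x,\rho)$ has mass at least $R^{-9}$. Then
\[
I(Z';\gamma^T\xi+Z+\eta\rho Z')\le O(\eta)+\big(\PP(\xi\text{ is heavy})+R^{-1}\big)\log(1+R^2).
\]
\end{lem}
\begin{IEEEproof}
Let $\mathcal G$ initially be the set of support points that are not heavy. While $\mu(\mathcal G)\ge1/R$, choose $x\in\mathcal G$ and $r\ge1$ maximizing $\mu(\mathcal G\cap\mathcal B(x,r))/r^8$, and remove the piece $\mathcal G\cap\mathcal B(x,r)$. The choice $r=R$ shows that the maximum is at least $R^{-9}$. Since $x$ is not heavy, the maximizing radius satisfies $r>\rho$.

Conditioning on which piece, if any, contains $\xi$ can only increase the mutual information, because $\xi$ is independent of $Z'$. Outside the pieces, conditioning further on $\xi$ gives the bound $\log(1+R^2)$.

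On a piece, translate by $-x$ and divide by $r$. Then $\|\xi\|\le1$, the original noise has variance $s=r^{-2}$, and the added noise has variance $\delta\le\eta^2$. By maximality, $\PP(\|\xi-\xi'\|\le t)\le t^8$ for $t\ge1/r$. Thus $\Xi=2s+\|\xi-\xi'\|^2$ satisfies $\PP(\Xi\le t^2)\le t^8$ for all $t>0$, and $\E\,\Xi^{-3}\le4$. By \eqref{eq:energy}, the mean squared $L^2$ norms of $f_s$ and $f_{s+\delta}$ are $O(1)$, and
\[
\E\int(f_{s+\delta}-f_s)^2=\frac1\pi\E\frac{2\delta^2}{\Xi(\Xi+\delta)(\Xi+2\delta)}=O(\eta^4).
\]
Their mean sixth moments are also $O(1)$. The mutual information on the piece is $\E[h(f_{s+\delta})-h(f_s)]$, which is $O(\eta)$ by Lemma \ref{lem:L2}.
\end{IEEEproof}

To bound $\mathcal I_{2M}$, cutting allows us to assume that the sides lie in $[M,2M]$. The inputs have peak power $B=(2M)^{2\alpha}$, and there are $N_u\ge\beta NM^d$ UTs. Put $\eta=M^{-d/4}$ and $\ell=\log M$. Throughout, $M$ is large.

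A UT is \emph{far} from cluster $c$ if it lies outside the block of $3^d$ clusters centered at $c$. For $i\in c$ and some constant $D_0$,
\begin{equation}
\sum_{k\text{ far}}v_{ik}=O(1),\qquad v_{ik}\ge\frac{M^{-\alpha}}{D_0N_u}.
\label{eq:far}
\end{equation}
Let $V_c$ be the signal received from the far UTs plus the noise. Then $I(X;V_c)=O(nN\ell)$.

\emph{Step 1: wringing.} Let $Q_{kt}$ be the Gaussian integer nearest to $X_{kt}$, and $Q_t=(Q_{kt})_k$. For independent uniform times $t_1,t_2,\dots$, the chain rule gives
\[
\sum_{0\le s<\lceil\eta n\rceil}\E\, I(Q_{t_{s+1}};V_c\mid Q_{t_1},\dots,Q_{t_s})\le I(X;V_c).
\]
Averaging over $c$ shows that there is a set $\mathcal T$ of at most $\eta n$ times such that $U=(Q_t)_{t\in\mathcal T}$ satisfies
\begin{equation}
\frac1{n|\mathcal C|}\sum_{c,t}I(Q_t;V_c\mid U)=O(N\ell/\eta).
\label{eq:wring}
\end{equation}
Revealing $U$ lowers $\mathcal J$ by $O(\eta\ell)$.

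\emph{Step 2: a common scale.} Given $U$, let $r_t$ be the least number in $\{1,2,4,\dots\}$ for which there are centers $a_{kt}\in\mathbb C$ with
\begin{equation}
\sum_k\PP(|Q_{kt}-a_{kt}|>r_t\mid U)\le\eta N_u .
\label{eq:scale}
\end{equation}
Then $r_t=O(\sqrt B)$. Put $\theta^2=\eta M^{-\alpha}/(256D_0)$ and $\rho_t=\theta r_t$.

\emph{Step 3: adding noise.} Add $\eta\rho_tZ'_{it}$ to the output of antenna $i$ at time $t$. This turns $Y_c,V_c$ into $Y'_c,V'_c$. Condition on $U$ throughout. Revealing the inputs that are not far gives
\[
I(X_c;Y_c)-I(X_c;Y'_c)=I(X_c;Z'\mid Y'_c)\le I(Z';V'_c)\le\sum_{i\in c,\,t}I(Z'_{it};V'_{it}\mid E_{it}).
\]
Here $E_{it}$ consists of $U$ and all other entries of $V_c$ with their fading. The last step uses the chain rule and the independence of the added noises.

If $\rho_t\le1$, the term $(i,t)$ is at most $\log(1+\eta^2)$. Otherwise, apply Lemma \ref{lem:noise} with $R=B$ to the law of $\xi=(\sqrt{v_{ik}}X_{kt})_{k\text{ far}}$ given $E_{it}$. This is allowed because the fading and noise of entry $(i,t)$ are independent of $(X,E_{it})$.

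\emph{Step 4: heavy points are rare.} Suppose that $\rho_t>1$, so that $r_t\ge4$. Given $E_{it}$, a maximal family of disjoint $\rho_t$-balls with heavy centers has at most $B^9$ members. The doubled balls cover all heavy points.

Suppose that $\xi$ lies in a ball of radius $2\rho_t$ with center $(\sqrt{v_{ik}}x_k)$. By \eqref{eq:far}, at most $64\theta^2D_0M^\alpha N_u=\eta N_u/4$ far UTs have $|X_{kt}-x_k|>r_t/4$. Hence
\begin{equation}
\#\{k\text{ far}:\ |Q_{kt}-x_k|>r_t/2\}\le\eta N_u/4 .
\label{eq:few}
\end{equation}
For a fixed center and given only $U$, the left side is a sum of independent indicators. By minimality of $r_t$, its mean is at least $\eta N_u-3^d\beta N\ge\eta N_u/2$. Chernoff's bound gives \eqref{eq:few} probability at most $e^{-\eta N_u/16}$.

If $Q_t$ and $E_{it}$ were independent given $U$, then \eqref{eq:few} would hold for one of the centers with probability at most $B^9e^{-\eta N_u/16}\le e^{-\eta N_u/32}$. Data processing for relative entropy, followed by averaging over $U$, gives
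\[
\PP(\rho_t>1,\ \xi\text{ is heavy})\le\frac{32\,\big(I(Q_t;V_c\mid U)+\log2\big)}{\eta N_u}.
\]
By \eqref{eq:wring}, the average of this bound is $O(\ell\eta^{-2}M^{-d})=O(\ell\eta^2)$. Step 3 therefore lowers $\mathcal J$ by $O(\eta+\ell^2\eta^2+\ell/B)$.

\emph{Step 5: rescaling.} Reveal which pairs $(k,t)$ have $|Q_{kt}-a_{kt}|>r_t$, together with their values $Q_{kt}$. By \eqref{eq:scale} and concavity of entropy, this lowers $\mathcal J$ by $O(\eta\log(1/\eta)+\eta\ell)=O(\eta\ell)$. Every input is now within $2r_t$ of a known value, and the inputs are still conditionally independent.

Subtract the known values, and divide the outputs at time $t$ by $(1+\eta^2\rho_t^2)^{1/2}$. The result is the channel \eqref{eq:model} with peak power at most
\[
4(\eta\theta)^{-2}=O(M^{\alpha+3d/4})\le M^{2\alpha}.
\]
For each value of the revealed variables, $\mathcal J$ is now at most $\mathcal I_M$. The total loss is $O(\eta\ell)\le M^{-d/5}$, as required.

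\section{Proof of Lemma \ref{lem:iso}}
\label{app:iso}

Deleting all links between cells gives $F_L(0)\ge-O(1)$, and Jensen's inequality gives $F_L(\epsilon)\le\log(\epsilon+\beta\bar g)$. Divide the cluster into cubes of a fixed side $L_0$ and $o(K)$ single cells. Deleting the links between these parts, or applying Jensen's inequality to those links, gives
\begin{equation}
F_{L_0}(\epsilon)-o(1)\le F_L(\epsilon)\le F_{L_0}(\epsilon)+\beta\iota_{L_0}/\epsilon+o(1).
\label{eq:sandwich}
\end{equation}
This holds as $L\to\infty$, uniformly in $m$, and the lower bound includes $\epsilon=0$.

\emph{Regime (R1).} For $\epsilon>0$, \eqref{eq:sandwich} shows that $F_L(\epsilon)$ converges to $F(\epsilon)=\sup_LF_L(\epsilon)$, and that
\[
F(\epsilon)-\iota_L/\epsilon\le F_L(\epsilon)\le F(\epsilon).
\]
Hence $F_L(L^{-s})\to F(0+)$ for $0<s<s_0$. The function $s\mapsto F_L(L^{-s})$ is convex, so it lies above the extensions of its chords. Therefore $\liminf F_L(L^{-s})\ge F(0+)$ for every $s>0$.

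Each entry of $\bH^{-1}$ has the form $1/(\zeta-\zeta')$, where $\zeta$ is an entry of $\bH$ and $\zeta'$ is independent of it. Its mean modulus is thus $O_m(L^{\alpha/2})$. Consequently,
\[
F_L(\epsilon)-F_L(0)\le2\sqrt\epsilon\,\E\|\bH^{-1}\|=O_m\big(\sqrt\epsilon\,L^{2d+\alpha/2}\big).
\]
Taking $\epsilon=L^{-s}$ with $s$ large gives $\liminf F_L(0)\ge F(0+)$. The reverse bound follows from monotonicity in $\epsilon$.

\emph{Regime (R2).} In a cube of side $L_0$, let $\delta_z$ be the total path gain from cell $z$ to the outside. Increase the in-cell gain of cell $z$ by $\delta_z$, and let $\bH'$ and $F'_{L_0}$ be the resulting matrix and function. The variances in a row of cell $z$ grow by at most the factor $1+\delta_z/g(0)$. Property \ref{pro:mono} and row scaling give
\[
F'_{L_0}-\iota_{L_0}/g(0)\le F_{L_0}\le F'_{L_0}.
\]
The new variances have row sums $\beta\bar g$ and column sums $\bar g$. The fixed point in Property \ref{pro:de} is therefore constant. For $\epsilon>0$, $F'_{L_0}(\epsilon)$ thus converges as $m\to\infty$ to the stated Mar\v cenko--Pastur integral.

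This convergence extends to $\epsilon=0$. Put $N_0=mL_0^d$. All variances are at least $\nu/N_0$, where $\nu>0$ depends on $L_0$ but not on $m$. A diagonal entry of $(\bH'\bH'^H)^{-1}$ is the inverse squared norm of the projection of a row onto an independent subspace of dimension $(\beta-1)N_0+1$. Its mean is at most $1/(\nu(\beta-1))$. Hence
\[
F'_{L_0}(\epsilon)-F'_{L_0}(0)\le\frac{\epsilon}{\nu(\beta-1)} .
\]
Now use \eqref{eq:sandwich} and let $L_0\to\infty$. The upper bound at $\epsilon=0$ again follows from monotonicity. The value $\int\log x\,f_{\mathrm{MP}}(x)\,dx=\phi(1)$ is the standard Wishart log-determinant limit \cite{TV}.

\section{Proof of Lemma \ref{lem:var}}
\label{app:var}

\emph{Part 3.} The discrete objective is continuous and coercive in $(\log q,\log u)$ on $\{q\le A\}$, so it has a minimizer. Differentiation in $\log u$ gives $\int w\,dy=1-u$. The optimality conditions in $\log q$ give $\bar b\le1$, with equality where $q<A$. Each sum $\bar b(y)$ has at least two positive terms, so $b<1$.

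From $b=\beta qT_ju/(1+qT_ju)$ we get
\[
1+qT_ju=\frac\beta{\beta-b},\qquad \frac{\tau_j}{w}=\frac1{(\beta-b)uq}\quad\text{where }\tau_j>0 .
\]
Substituting these, together with $\phi(b)=\beta\log\beta-(\beta-b)\log(\beta-b)-b$ and $\int b=\int(1-u)$, gives \eqref{eq:dual}.

\emph{A uniform bound.} The minimizer satisfies
\begin{equation}
q(y)u(x)=O(1)\quad\text{for all }x,y,\text{ uniformly in }j\text{ and }A.
\label{eq:apriori}
\end{equation}
To see this, put $\bar u=\int u$ and $q_*=\min(A,1/\bar u)$. The kernel $\tau_j$ is bounded below by a positive constant on the unit cubes adjacent to $\Omega$. Of two translates of $y\in\Omega$ into adjacent cubes, one has $b\le1/2$. Since $\beta\ge1$, this forces $q(y)\bar u=O(1)$. Hence $q=O(q_*)$ everywhere.

For $y\in[1/4,3/4]^d$, we have $\sum_{z\ne0}T_ju(y+z)=O(\bar u)$. For such $y$, either $q(y)=A$ or $1=\bar b(y)=O(q(y)\bar u)$. So $q_*=O(q(y))$ on this central cube. On its translate into an adjacent cube, $qT_ju=O(1)$. Restricting the inequality $\int w\,dy\le1$ to that translate gives $u(x)q_*=O(1)$, which proves \eqref{eq:apriori}.

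\emph{Part 2.} Replacing $\tau$ by $\tau_j$ lowers the objective. By Jensen's inequality, so does subsequently averaging $\log q$ and $\log u$ over tiles. Hence $\Phi_j\le\Phi$. Conversely, insert the discrete minimizer in \eqref{eq:Phi}. By \eqref{eq:apriori}, for a constant $D_1$,
\[
\Phi(A)-\Phi_j(A)\le\beta\int_{\mathbb R^d\setminus\Omega}\log\big(1+D_1(T-T_j)1\big)\,dy=:\varepsilon_j .
\]
The integrand is at most $\log(1+D_1\operatorname{dist}(y,\Omega)^{-\alpha})$, which is integrable because $\alpha>d$. Thus $\varepsilon_j\to0$.

\emph{Part 1.} The substitution $q=Aq'$ with $q'\le1$ shows that $\Phi$ is nondecreasing. The function
$\Gamma(A)=\sup_{q\le A,\,u}\{\int_\Omega\log q-J(q,u)\}$
is nondecreasing because its feasible set grows with $A$. Since $\Phi+\Gamma=\log A$, both are continuous, and $\Phi(A)\le|\log A|+\Phi(1)$. Taking $q=A$ and $u=1$ gives
\[
0\le\Phi(A)\le\beta\int_{\mathbb R^d\setminus\Omega}\log(1+A\,T1)\,dy,
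\]
which is finite and tends to zero with $A$. Finally, at the discrete minimizer, \eqref{eq:apriori} gives
\[
\Gamma(A)\le\log A-\Phi_j(A)\le1+\int_\Omega\log(qu)\le O(1),
\]
so $\kappa$ is finite.

\end{document}
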